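# The Metric Behind Relaxed Structural Causal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed structural causal optimal transport charges a plan for its transport cost and for its total correlation across the exogenous variables. It is used to design ambiguity sets, but it does not vanish on the diagonal once a law departs from the assumed structural equations. Its closest relatives, the graph-causal Wasserstein distance and the Sinkhorn divergence, both violate the triangle inequality. We show that subtracting the self-costs nevertheless gives a metric, for every penalty weight and every Wasserstein order. We then determine all linear entropy penalties with this property; up to scaling, those that subtract the joint entropy are exactly the deficits in Shearer's inequality. Convergence in the metric is equivalent to Wasserstein convergence together with convergence of one number, the total correlation. We identify the completion and show that it is geodesic for order one. Finally, we find the minimax radius of the balls for smooth laws with dependent noise. For order one, it is the geometric mean of the Wasserstein and total variation rates.

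## 1 Introduction

Distributionally robust optimization protects a decision against every law in an ambiguity set, usually a ball around an estimate. Ehyaei, Farnadi and Samadi (2025), hereafter EFS, build such balls from the structural equations $\mathcal F$ of a causal model. Their distance $W^{\mathcal F}$ allows only plans that couple each exogenous variable separately. Their relaxed version $W^{\mathcal F_\varepsilon}$ allows every plan and penalizes its departure from that product form. They show that $W^{\mathcal F}$ is a semi-metric, and that $W^{\mathcal F_\varepsilon}$ lies between it and the Wasserstein distance $W$.

For the separable cost that EFS assume, all three quantities coincide on laws with independent noise, because $W$ tensorizes. The relaxation matters when the cost is not separable or the noise is dependent. Dependent noise arises from hidden confounding, from misspecified equations, and in raw empirical measures. Such a law is at positive relaxed distance from itself, and small balls around it are empty. This raises two questions.

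- **Q1.** Is there a metric behind the relaxed cost, and what does closeness in it mean?
- **Q2.** How large must a ball in this metric be to contain the true law?

The usual remedy for a nonzero self-cost is *debiasing*, which subtracts half of each self-cost. Table 1 shows that neither debiasing nor causal structure guarantees a metric.

| Optimal transport variant | Metric? | Reference |
|---|---|---|
| Graph-causal | Not in general | Cheridito and Eckstein (2023) |
| Entropic, debiased | No | Lavenant et al. (2024) |
| Graph penalty, debiased | Only for disjoint unions of complete graphs | Corollary 1 |
| **Structural causal** | Yes | Theorem 1 |
| **Relaxed structural causal, debiased** | Yes | Theorem 1 |

*Table 1: Metric properties of constrained and penalized transport costs.*

**Our Contribution.** For **Q1**, we prove that the debiased relaxed cost is a metric (Theorem 1) and classify the entropy penalties that share this property (Theorem 2). We then determine its topology (Theorem 3) and its completion (Theorem 4). For order $p=1$ the completion is geodesic. For $p>1$, shortest curves recover the hard-constrained distance $W^{\mathcal F}$ at any fixed penalty weight (Theorem 5).

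For **Q2**, we prove matching upper and lower bounds on the radius for Hölder densities and $1\le p\le2$ (Theorem 6). All proofs are in the supplementary section.

### Related Work

**Factored and Causal OT.** Tran et al. (2021) introduced the total correlation penalty for multi-marginal transport, and EFS brought it to causal models. The graph-causal distance of Cheridito and Eckstein (2023) satisfies every metric axiom except the triangle inequality. We know of no earlier study of the debiased total correlation cost.

**Entropy and Metrics.** We take debiasing from the Sinkhorn divergence (Feydy et al. 2019). Cuturi (2013) obtains a triangle inequality by gluing plans under a hard mutual information constraint. Vidyasagar (2012) and Kovačević, Stanojević and Šenk (2015) obtain metrics on discrete laws from minimum-entropy couplings. These are the closest positive results, and their penalty is one case of Theorem 2. Our gluing inequality has the same shape as the entropic Ruzsa triangle inequality (Tao 2010).

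**Information Topologies.** Bartl, Beiglböck and Pammer (2021) complete the adapted Wasserstein space by adding filtrations, which suggested Theorem 4. The first part of Theorem 3 is analogous to the equivalence between Wasserstein convergence and one direction of causal convergence (Bartl et al. 2025). Gensbittel, Pęski and Renault (2022) study a different distance on private information, defined through game values.

**Radius of Ambiguity Sets.** Niles-Weed and Berthet (2022) find minimax Wasserstein rates for smooth densities. We follow their multiscale strategy, with new couplings to control the penalty.

## 2 Preliminary Knowledge

**Data Model.** The structural equations $\mathcal F$ determine a reduced-form map $g:\mathcal U\to\mathcal X$, where $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_n$ and $n\ge2$. Fix $p\in[1,\infty)$ and $\varepsilon>0$.

**Assumption 1.** Each $\mathcal U_i$ is Polish and $g$ is a Borel isomorphism. The cost, pulled back to $\mathcal U$, is a complete metric $c$ that induces the product topology.

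We identify $\mathcal X$ with $\mathcal U$ through $g$. The $\mathcal F$-compatible laws are then the product laws. We do not require $c^p$ to be a sum over coordinates.

**Total Correlation.** For a random vector $Z=(Z_1,\dots,Z_n)$ with standard Borel components, put
$$T(Z)=\mathrm{KL}\Big(\mathrm{law}(Z)\,\Big\|\,\bigotimes_i\mathrm{law}(Z_i)\Big).$$
We also write $T(P)$ when $Z\sim P$. The juxtaposition $UV$ denotes the vector whose $i$-th component is $(U_i,V_i)$. By data processing, $T(UV)\ge T(U)$.

**Relaxed Structural Causal OT.** In this notation, the relaxed cost of EFS is
$$R(P,Q):=W^{\mathcal F_\varepsilon}(P,Q)^p=\inf_{U\sim P,\ V\sim Q}\big\{\mathbb E\,c(U,V)^p+\varepsilon T(UV)\big\}.$$
Its ball is $\mathcal B^{\mathcal F_\varepsilon}(P,\delta)=\{Q:R(P,Q)\le\delta^p\}$. The distance $W^{\mathcal F}$ is obtained by allowing only plans with $T(UV)=0$. Data processing and the diagonal plan give $R(P,P)=\varepsilon T(P)$.

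Let $\mathcal P_T$ be the set of laws with finite $p$-th moment and finite total correlation, and let $\mathcal P^{\mathcal F}\subset\mathcal P_T$ consist of the product laws.

## 3 Debiased Structural Causal Optimal Transport

**Definition 1 (Debiased Distance).** For $P,Q\in\mathcal P_T$, set
$$D(P,Q)=\Big(R(P,Q)-\tfrac12R(P,P)-\tfrac12R(Q,Q)\Big)^{1/p}.$$

**Theorem 1 (Metric Property).** *$D$ is a metric on $\mathcal P_T$, and*
$$D(P,Q)^p\ge W(P,Q)^p+\tfrac\varepsilon2\,|T(P)-T(Q)|.\tag{1}$$
*Moreover, $W^{\mathcal F_\varepsilon}$ satisfies the triangle inequality on $\mathcal P_T$, and $W^{\mathcal F}$ is a metric on $\mathcal P^{\mathcal F}$.*

For a compatible center $P$ we have $R(P,Q)/2\le D(P,Q)^p\le R(P,Q)$. Hence $\mathcal B^{\mathcal F_\varepsilon}(P,\delta)$ lies between the $D$-balls of radii $2^{-1/p}\delta$ and $\delta$.

To see what is special about this penalty, let the $\mathcal U_i$ be finite and consider any combination of Shannon entropies,
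$$\Phi(Z)=\sum_{\emptyset\ne S\subseteq[n]}a_S\,H(Z_S),\qquad a_S\in\mathbb R.$$
Define $R_\Phi$ by putting $\Phi$ in place of $T$, and let
$$\bar R_\Phi(P,Q)=R_\Phi(P,Q)-\tfrac12R_\Phi(P,P)-\tfrac12R_\Phi(Q,Q).$$
This family contains $D^p$, the Sinkhorn divergence ($\Phi=-H$) and the minimum-entropy penalty ($\Phi=H$).

**Theorem 2 (Classification).** *The following are equivalent.*

1. *For $p=1$, $\bar R_\Phi$ is a metric for all finite spaces and all costs $c=\sum_ic_i$, with $c_i$ a metric on $\mathcal U_i$.*
2. *For every $p\ge1$, all finite spaces and all metrics $c$, $\bar R_\Phi$ is the $p$-th power of a metric.*
3. *$a_S\ge0$ for every $S\ne[n]$, and $\sum_{S\ni i}a_S\ge0$ for every $i$.*

When $a_{[n]}=-1$, the third condition says that the other coefficients form a fractional cover of $[n]$. Then $\Phi$ is the deficit in the fractional Shearer inequality (Madiman and Tetali 2010). Total correlation corresponds to the cover by singletons.

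One might try to relax graph-causal transport in the same way, working directly with the features. The divergence from a plan to its Markov factorization over a directed acyclic graph $\mathcal G$ gives the penalty
$$\Phi_{\mathcal G}(Z)=\sum_iH(Z_i\mid Z_{\mathrm{pa}(i)})-H(Z).$$

**Corollary 1.** *Fix any $p\ge1$. Then $\bar R_{\Phi_{\mathcal G}}$ is the $p$-th power of a metric for all finite spaces and metric costs if and only if every connected component of $\mathcal G$ is complete.*

Thus the graph penalty already fails on a three-node chain, whereas the structural penalty gives a metric on every graph.

## 4 Geometry of the Ambiguity Sets

By (1), convergence in $D$ forces convergence of the total correlation. This is the only thing it adds to Wasserstein convergence.

**Theorem 3 (Topology).** *Let $P_k,P\in\mathcal P_T$. If $W(P_k,P)\to0$, then*
$$R(P_k,P)-\varepsilon T(P_k)\to0.\tag{2}$$
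*Consequently, $D(P_k,P)\to0$ if and only if $W(P_k,P)\to0$ and $T(P_k)\to T(P)$.*

In particular, the topology does not depend on $\varepsilon$. It also controls decentralized decisions. Suppose agent $i$ sees only $U_i$ and picks an action $a_i$ from a finite set, with private randomization allowed. Let $\mathrm{val}(P)$ be the least expected value of a loss $\ell(U,a_1,\dots,a_n)\in[0,1]$ that is $L$-Lipschitz in $U$.

**Proposition 1.** *For $P,Q\in\mathcal P_T$,*
$$|\mathrm{val}(P)-\mathrm{val}(Q)|\le L\,D(P,Q)+\sqrt{D(P,Q)^p/\varepsilon}.$$

For the rest of this section we add the following assumption.

**Assumption 2.** $\mathcal U_i=\mathbb R^{d_i}$ with $d_i\ge1$, and $c(u,v)=\|u-v\|$ for some norm.

**Example.** Take the age and education model of EFS, $A=U_A$ and $E=\alpha A+U_E$, with independent standard normal noise. If the assumed slope is $\alpha_0\ne\alpha$, the residual vector $U=(A,E-\alpha_0A)$ has $T(U)=\frac12\log(1+(\alpha-\alpha_0)^2)$. The laws $P_s$ of $sU$ satisfy $D(P_s,P_t)\le|s-t|\,\|U\|_{L^p}$ for $s,t>0$, so they are Cauchy as $s\to0$. They have no $D$-limit, because their Wasserstein limit is a point mass with zero total correlation.

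The missing limit must carry dependence that its values do not show.

**Definition 2 (Latent Model).** A latent model is a pair $(Z,U)$ such that $T(Z)<\infty$, $U\in L^p$, and each $U_i\in\mathcal U_i$ is a Borel function of $Z_i$. Set
$$D\big((Z,U),(Z',U')\big)^p=\inf\Big\{\mathbb E\|U-U'\|^p+\varepsilon\big[T(ZZ')-\tfrac12T(Z)-\tfrac12T(Z')\big]\Big\},$$
where the infimum is over couplings of $Z$ and $Z'$. Models at distance zero are identified. A law in $\mathcal P_T$ corresponds to $Z=U$.

**Theorem 4 (Completion).** *The space of latent models is the completion of $(\mathcal P_T,D)$.*

**Theorem 5 (Shortest Curves).**

1. *If $p=1$, the completion is a geodesic space.*
2. *Let $p>1$, $P\in\mathcal P^{\mathcal F}$ and $Q\in\mathcal P_T$. The infimum of the $D$-lengths of curves in $\mathcal P_T$ from $P$ to $Q$ equals $W^{\mathcal F}(P,Q)$ if $Q\in\mathcal P^{\mathcal F}$, and is infinite otherwise.*

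EFS recover $W^{\mathcal F}$ by sending $\varepsilon\to\infty$. For $p>1$, it is already determined by the relaxed metric at any single value of $\varepsilon$.

## 5 Concentration in Presence of Dependent Noise

Consider $N$ independent samples from a law $P\in\mathcal P_T$ with $T(P)>0$. Neither of the usual centers gives a shrinking ball. Every product law $\hat P$, including the estimator of EFS, has $D(\hat P,P)^p\ge\varepsilon T(P)/2$. If the marginals of $P$ are atomless, the empirical measure $P^N$ has total correlation $(n-1)\log N$, and (2) gives
$$D(P^N,P)^p=\tfrac\varepsilon2\big((n-1)\log N-T(P)\big)+o(1)\quad\text{almost surely}.$$

A smoothed center does converge, and we can find the best rate. To avoid boundary effects, let $\mathcal U_i=\mathbb R/\mathbb Z$ and $c(u,v)^p=\sum_i|u_i-v_i|^p$, with the circle distance. Fix $L>1$, and let $\mathcal H_\beta$ be the class of laws with a density $f\ge1/2$ of Hölder norm $\|f\|_{C^\beta}\le L$.

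For fixed $\gamma\in(0,1)$, let $\delta_N$ be the infimum of all $\delta$ for which some estimator $\hat P$ with values in $\mathcal P_T$ satisfies
$$P^{\otimes N}\big(D(\hat P,P)\le\delta\big)\ge1-\gamma\qquad\text{for all }P\in\mathcal H_\beta.$$

**Theorem 6 (Minimax Radius).** *If $1\le p\le2$, $n>p$ and $\beta>p/2$, then as $N\to\infty$,*
$$\delta_N^{\,p}\asymp N^{-\frac{\beta+p/2}{2\beta+n}}.$$

For $n\ge3$, the minimax rate is $N^{-(\beta+1)/(2\beta+n)}$ in $W_1$ and $N^{-\beta/(2\beta+n)}$ in total variation. For $p=1$, the radius is their geometric mean. The upper bound uses the triangle inequality to combine scales, and the lower bound uses it to reduce estimation to testing.

## 6 Discussion and Limitations

After debiasing, the relaxation of EFS is a metric with an explicit topology and completion. It remains meaningful when the noise is dependent, where the hard-constrained distance is unavailable.

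Theorem 2 classifies the penalties that work for $p=1$, or equivalently for all $p$. For a single $p>1$ there may be others. Theorem 6 treats scalar periodic noise, fixed $\varepsilon$ and $p\le2$. The map $g$ is fixed throughout, although it need not be correct. We give no algorithm or experiments, and computing $D$ remains a nonconvex problem.

## Appendix

**Notation.** $P_i$ is the $i$-th marginal of $P$, and $P_\otimes=\bigotimes_iP_i$. A Markov kernel is *local* if $K(u,dv)=\prod_iK_i(u_i,dv_i)$. We write $P\otimes K$ for the joint law and $PK$ for its second marginal. When $T(U)$ and $T(V)$ are finite, put
$$\Delta(V|U)=T(UV)-T(U),\qquad\iota(U,V)=\tfrac12\Delta(V|U)+\tfrac12\Delta(U|V).$$
Both are nonnegative, and
$$D(P,Q)^p=\inf_{U\sim P,\ V\sim Q}\{\mathbb Ec(U,V)^p+\varepsilon\iota(U,V)\}.$$

### Supplementary Preliminary Knowledge

We use the chain rule, data processing, and the following standard facts (Polyanskiy and Wu 2025; Tsybakov 2009).

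- **(F1)** $\mathrm{KL}(\mathrm{law}(Z)\|\bigotimes_i\mu_i)=T(Z)+\sum_i\mathrm{KL}(\mathrm{law}(Z_i)\|\mu_i)$.
- **(F2)** KL is jointly weakly lower semicontinuous, and is continuous along increasing sequences of $\sigma$-fields. Since the set of couplings is weakly compact, the infimum defining $R$ is attained.
- **(F3)** For finite measures, $(\mu,\nu)\mapsto\int\log(d\mu/d\nu)\,d\mu$ is subadditive (the log-sum inequality).
- **(F4)** $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$.
- **(F5)** For $k\ge8$, there are at least $2^{k/8}$ binary words of length $k$ at mutual Hamming distance at least $k/8$ (Varshamov–Gilbert). If $M$ laws each have divergence at most $K$ from a common law, every test among them has average success probability at most $(K+\log2)/\log M$ (Fano).

## Supplementary: Proof Section

**Lemma 1.** *Let $(U,V)\sim\pi$, $U\sim P$ and $T(U)<\infty$. Then*
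$$\Delta(V|U)=\min_{K\text{ local}}\mathrm{KL}(\pi\,\|\,P\otimes K),$$
*and the minimum is attained at $K_i=\mathrm{law}(V_i\mid U_i)$.*

*Proof.* Let $\pi_i=\mathrm{law}(U_i,V_i)$. Expand $\mathrm{KL}(\pi\|P_\otimes\otimes K)$ once by the chain rule and once by (F1):
$$T(U)+\mathrm{KL}(\pi\|P\otimes K)=T(UV)+\sum_i\mathrm{KL}(\pi_i\|P_i\otimes K_i).$$
The last sum is nonnegative and vanishes for the stated kernels. ∎

**Lemma 2 (Gluing).** *If $U$ and $Y$ are conditionally independent given $V$, and $T(V)<\infty$, then*
$$T(UVY)+T(V)\le T(UV)+T(VY).$$

*Proof.* Let $K$ and $K'$ be the optimal local kernels from $V$ to $U$ and from $V$ to $Y$. Then $v\mapsto K(v,\cdot)\otimes K'(v,\cdot)$ is a local kernel from $V$ to $UY$. Given $V=v$, the law of $(U,Y)$ is also a product, so the two divergences add. Lemma 1 gives $\Delta(UY|V)\le\Delta(U|V)+\Delta(Y|V)$, which is the claim. ∎

### Proof of Theorem 1

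Symmetry is clear, and the independent coupling shows that $D$ is finite. Since $T(UV)\ge\max\{T(U),T(V)\}$, we have $\iota(U,V)\ge\frac12|T(U)-T(V)|$. This proves (1), so $D(P,Q)=0$ exactly when $P=Q$.

Take optimal plans $(U,V)$ for $(P,Q)$ and $(V,Y)$ for $(Q,Q')$. Glue them so that $U$ and $Y$ are conditionally independent given $V$. Lemma 2 and $T(UY)\le T(UVY)$ give
$$\iota(U,Y)\le\iota(U,V)+\iota(V,Y).\tag{3}$$
Associate with each pair the vector $\big(\|c\|_{L^p},(\varepsilon\iota)^{1/p}\big)\in\mathbb R_+^2$. By Minkowski's inequality, (3) and the subadditivity of $x^{1/p}$, the vector for $(U,Y)$ is coordinatewise at most the sum of the other two. Taking $\ell_p$ norms proves the triangle inequality.

Lemma 2 also gives $T(UY)\le T(UV)+T(VY)$, so the same argument applies to $W^{\mathcal F_\varepsilon}$. In particular, gluing two plans with $T=0$ gives another such plan, which proves the claim for $W^{\mathcal F}$. ∎

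**Lemma 3.** *On finite spaces, let $c^p=Mc'+M^{-1}c''$ with $c',c''\ge0$. Suppose $(U,V)$ is the only coupling of $P$ and $Q$ under which $c'=0$ almost surely. Then $R_\Phi(P,Q)\to\varepsilon\Phi(UV)$ as $M\to\infty$.*

*Proof.* This coupling gives the upper bound. Since $\Phi$ is bounded, minimizers satisfy $\mathbb Ec'=O(1/M)$. By compactness they converge to the law of $(U,V)$, and continuity of $\Phi$ gives the lower bound. ∎

### Proof of Theorem 2

Write $b_i=\sum_{S\ni i}a_S$. The implication 2 ⇒ 1 is immediate.

**3 ⇒ 2.** Appending a variable $\xi$ to component $i$ of $Z$ changes $\Phi$ by
$$\sum_{S\ni i}a_SH(\xi\mid Z_S)\ge b_iH(\xi\mid Z)\ge0.$$
Thus $\Phi(UV)\ge\Phi(U)$, and $R_\Phi(P,P)=\varepsilon\Phi(P)$. For any three vectors,
$$\Phi(UV)+\Phi(VY)-\Phi(UVY)-\Phi(V)=\sum_Sa_S\,I(U_S;Y_S\mid V_S).\tag{4}$$
For a conditionally independent gluing, the term $S=[n]$ vanishes and the others are nonnegative. So $\Phi$ is monotone and satisfies Lemma 2, and the proof of Theorem 1 applies.

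**1 ⇒ 3, the sums $b_i$.** Suppose $b_i<0$. Let $\mathcal U_i=\{0,1\}$ and let the other spaces be singletons, so that $\Phi=b_iH$. For $s,t\in(0,1)$, let $F(s,t)$ be the debiased cost between the Bernoulli laws with these parameters.

Their couplings form an interval. On it the objective has positive second derivative and an interior minimizer, so $F$ is smooth by the implicit function theorem. If $F$ is a metric, its gradient vanishes on the diagonal, and $F(s,t)\le C(s-t)^2$ on $[1/3,2/3]^2$. Splitting this interval into $k$ equal steps gives $F(1/3,2/3)\le C/k$ for all $k$. This is a contradiction.

**1 ⇒ 3, the coefficients $a_S$.** Fix a nonempty $S\ne[n]$. We isolate its term in (4) by additive secret sharing.

Let $x$ be a fair bit. Given $x$, let $A_S$ and $C_S$ be independent uniform bit strings, each of parity $x$. Put $B_i=0$ for $i\in S$, and $A_i=B_i=C_i=x$ for $i\notin S$. Then
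$$I(A_{S'};C_{S'}\mid B_{S'})=\mathbf 1\{S'=S\}\log2.\tag{5}$$
Indeed, if $S'\not\subseteq S$, then $B_{S'}$ reveals $x$. If $S'\subsetneq S$, then $A_{S'}$ is independent of $(x,C)$. If $S'=S$, the two strings share exactly their parity.

Regard $(A,C)$ as an element of the group $\mathbb F_2^{2n}$. Draw $Z_1,\dots,Z_n$ uniformly from this group subject to $\sum_iZ_i=(A,C)$. Every proper subfamily of $Z$ is independent of $(A,B,C)$, whereas the whole of $Z$ determines it. Set
$$U_i=(Z_i,A_i),\qquad V_i=(Z_i,B_i),\qquad Y_i=(Z_i,C_i).$$
Then (5) also holds for $(U,V,Y)$ in place of $(A,B,C)$. Moreover $\Phi(UY)=\Phi(UVY)$, because $V_i$ is a function of $U_i$.

Give each coordinate the metric $M\mathbf 1\{z\ne z'\}+M^{-1}\mathbf 1\{a\ne a'\}$. Each of $U,V,Y$ is a function of $Z$, so Lemma 3 applies to every pair among them, including equal pairs. As $M\to\infty$, the triangle inequality through the law of $V$ becomes
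$$0\le\Phi(UV)+\Phi(VY)-\Phi(UY)-\Phi(V)=a_S\log2.\qquad∎$$

### Proof of Corollary 1

If all components are complete, then $\Phi_{\mathcal G}$ is the sum of their entropies minus the joint entropy, and Theorem 2 applies.

Otherwise there are nonadjacent nodes $i,k$ with a common neighbor $j$. Make all other spaces singletons, list coordinates in the order $(i,j,k)$, and let $x$ be a fair bit. We take $c^p$ to be a weighted Hamming distance and apply Lemma 3.

If $i\to j\leftarrow k$, then $\Phi_{\mathcal G}=I(Z_i;Z_k)$. Use weights $(M^{-1},M,M^{-1})$ and
$$U=(x,x,0),\qquad V=(0,x,0),\qquad Y=(0,x,x).$$
The debiased costs of $(U,V)$ and $(V,Y)$ tend to $0$, while that of $(U,Y)$ tends to $\varepsilon\log2$. The triangle inequality fails.

For the other orientations, $\Phi_{\mathcal G}=I(Z_i;Z_k\mid Z_j)$. Use weights $(M,M^{-1},M)$ with $U=(x,0,x)$ and $V=(x,x,x)$. The debiased cost tends to $-\frac\varepsilon2\log2$, so nonnegativity fails. ∎

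### Proof of Theorem 3

The expression in (2) is nonnegative. By Lemma 1, it suffices to find couplings of $P_k$ and $P$ with small cost and small divergence from $P_k\otimes K'$, for some local $K'$. Put $f=dP/dP_\otimes$ and fix $\eta\in(0,1/2)$.

**A local approximation.** Choose a countable base of $\mathcal U_i$ whose sets have $P_i$-null boundaries. Its first $m$ sets generate a finite partition. Let $K_i(u_i,\cdot)$ be $P_i$ conditioned on the cell of $u_i$, or $P_i$ itself if that cell is null.

The density of $PK$ with respect to $P_\otimes$ is the conditional expectation of $f$ given the product partition. Hence $PK\to P$ in total variation as $m\to\infty$. Also $(P\otimes K)(c\ge\eta)\to0$, because the cells shrink to points. Fix $m$ so that both errors are below $\eta/2$.

The kernel $K$ is constant on each of finitely many $P$-continuity sets. Therefore $P_kK\to PK$ in total variation and $P_k\otimes K\to P\otimes K$ weakly. For large $k$, the measure $\Gamma=P_k\otimes K$ satisfies
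$$\Gamma(c\ge\eta)\le\eta/2,\qquad\mathrm{TV}(P_kK,P)\le\eta/2.$$

**Correcting the marginal.** Multiply $\Gamma$ by $\mathbf 1\{c<\eta\}$ and by $\frac{d(P\wedge P_kK)}{d(P_kK)}(v)$. The result has mass at least $1-\eta$. Scale it down to a measure $\pi^0\le\Gamma$ of mass exactly $1-\eta$.

The marginals of $\pi^0$ are $P_k-\alpha$ and $P-\alpha'$, for nonnegative measures $\alpha\le P_k$ and $\alpha'\le P$ of mass $\eta$. Put $\pi^1=\alpha\otimes\alpha'/\eta$. Then $\pi=\pi^0+\pi^1$ couples $P_k$ and $P$, and for a fixed point $o$,
$$\int c^p\,d\pi\le\eta^p+2^{p-1}\int c(\cdot,o)^p\,d(\alpha+\alpha').$$
Wasserstein convergence gives uniform integrability of the $p$-th moments. So this bound tends to $0$ with $\eta$, uniformly in $k$.

**The penalty.** Let $K_i'=(1-\eta)K_i+\eta P_i$. Then $P_k\otimes K'\ge\Gamma^0+\Gamma^1$, where
$$\Gamma^0=(1-\eta)^n\,\Gamma,\qquad\Gamma^1=\eta^n\,P_k\otimes P_\otimes.$$
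We have $d\pi^0/d\Gamma^0\le(1-\eta)^{-n}$ and $d\pi^1/d\Gamma^1\le\eta^{-n-1}f(v)$. By (F3),
$$\mathrm{KL}(\pi\|P_k\otimes K')\le n\log\frac1{1-\eta}+(n+1)\eta\log\frac1\eta+\int\log_+f\,d\alpha'.$$
Since $T(P)<\infty$, we have $\log_+f\in L^1(P)$. This bound therefore also tends to $0$ with $\eta$, uniformly in $k$, which proves (2).

By (2), $D(P_k,P)^p=\frac\varepsilon2(T(P_k)-T(P))+o(1)$. Together with (1), this gives the equivalence. ∎

### Proof of Proposition 1

Take an optimal plan $\pi$ and the kernel $K$ of Lemma 1. Since $\Delta(V|U)\le2D^p/\varepsilon$, (F4) gives $\mathrm{TV}(\pi,P\otimes K)\le\sqrt{D^p/\varepsilon}$.

Given strategies for $Q$, let agent $i$ draw $V_i\sim K_i(U_i,\cdot)$ and act as if $V_i$ had been observed. These are admissible strategies for $P$. Replacing $P\otimes K$ by $\pi$ changes their expected loss by at most $\sqrt{D^p/\varepsilon}$. Replacing $U$ by $V$ in the first argument of $\ell$ then changes it by at most $LD$, and yields the original loss under $Q$. Take the infimum, then exchange $P$ and $Q$. ∎

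### Proof of Theorem 4

The proof of Theorem 1 gives the triangle inequality for latent models, and $\mathcal P_T$ embeds isometrically.

**Density.** Given $(Z,U)$, quantize each $Z_i$ along increasing finite partitions that generate its Borel $\sigma$-field. Call the result $Z^m$. By (F2),
$$\iota(Z,Z^m)=\tfrac12\big(T(Z)-T(Z^m)\big)\to0.$$
Also $\mathbb E[U_i\mid Z_i^m]\to U_i$ in $L^p$. Move the finitely many values of this conditional expectation by at most $1/m$, to obtain an injective function $V_i^m$ of $Z_i^m$. Then $\iota(Z,V^m)=\iota(Z,Z^m)$. The laws of $V^m$ lie in $\mathcal P_T$ and converge to $(Z,U)$.

**Completeness.** From a Cauchy sequence, choose a subsequence and couplings such that
$$\|U^k-U^{k+1}\|_{L^p}\le2^{-k},\qquad\iota(Z^k,Z^{k+1})\le2^{-k}.$$
Glue these couplings into a Markov chain. Lemma 2, with middle variable $Z^l$, gives for $l\ge m$
$$T(Z^m\cdots Z^{l+1})\le T(Z^m\cdots Z^l)+2^{1-l}.$$
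By (F2), the infinite juxtaposition $Y^m=Z^mZ^{m+1}\cdots$ satisfies
$$0\le T(Y^m)-T(Z^m)\le2^{2-m}.\tag{6}$$

Let $\mu$ be the law of $Y^1$ and $f=d\mu/d\mu_\otimes$. On the sequence space of component $i$, let $\mathcal A_i^m=\sigma(Z_i^k:k\ge m)$ and $\mathcal A_i^\infty=\bigcap_m\mathcal A_i^m$. Since $L^1(\mu_i)$ is separable, there is a real $\mathcal A_i^\infty$-measurable variable $Z_i^\infty$ that generates $\mathcal A_i^\infty$ up to null sets. For $m\le\infty$, put
$$f_m=\mathbb E_{\mu_\otimes}\Big[f\,\Big|\,\bigotimes_i\mathcal A_i^m\Big].$$
Then $\int f_m\log f_m\,d\mu_\otimes$ equals $T(Y^m)$ for finite $m$, and equals $T(Z^\infty)$ for $m=\infty$.

We claim that $f_m\to f_\infty$ in $L^1(\mu_\otimes)$. For a product of bounded functions of single components in place of $f$, the conditional expectation factorizes, and the backward martingale theorem applies to each factor. Such products span a dense subspace of $L^1(\mu_\otimes)$, and conditional expectations are contractions. This proves the claim.

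By Jensen's inequality, $f_m\log f_m$ lies between $-1/e$ and a conditional expectation of the integrable function $f\log f$. It is therefore uniformly integrable, and
$$T(Y^m)\to T(Z^\infty).\tag{7}$$

Finally, $U^k$ converges almost surely and in $L^p$ to some $U^\infty$. Each $U_i^\infty$ has an $\mathcal A_i^\infty$-measurable version, so $(Z^\infty,U^\infty)$ is a latent model. Both $Z_i^m$ and $Z_i^\infty$ are functions of $Y_i^m$. By (6) and (7),
$$\iota(Z^m,Z^\infty)\le T(Y^m)-\tfrac12T(Z^m)-\tfrac12T(Z^\infty)\to0.$$
The subsequence converges, and hence so does the Cauchy sequence. ∎

### Proof of Theorem 5

**Part 1.** Take two latent models, and choose Polish topologies that make the maps $Z_i\mapsto U_i$ and $Z'_i\mapsto U'_i$ continuous without changing the Borel sets. By (F2) there is an optimal coupling. We join the models in three stages.

First keep the values $U$ and reveal $Z'$ gradually. Let $\tau_1,\dots,\tau_n$ be uniform on $[0,1]$, independent of each other and of $(Z,Z')$. Let $Z_i^s$ consist of $(Z_i,\tau_i)$, together with $Z_i'$ if $\tau_i\le s$. By the chain rule,
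$$T(Z^s)=\sum_{S\subseteq[n]}s^{|S|}(1-s)^{n-|S|}\,T(Z^{(S)}),$$
where $Z^{(S)}$ appends $Z_i'$ to $Z_i$ for $i\in S$. This is continuous in $s$ and runs from $T(Z)$ to $T(ZZ')$. For $s<t$, each $Z_i^s$ is a function of $Z_i^t$, so the distance between the two models is at most $\frac\varepsilon2(T(Z^t)-T(Z^s))$. This stage has length at most $\frac\varepsilon2\Delta(Z'|Z)$. Its endpoints are at distance zero from $(Z,U)$ and $(ZZ',U)$.

Next follow $(ZZ',(1-s)U+sU')$, which has length at most $\mathbb E\|U-U'\|$. Last, reverse the first stage with the two models exchanged. The total length is at most $\mathbb E\|U-U'\|+\varepsilon\iota(Z,Z')$, which is the distance between the endpoints.

**Part 2.** Suppose a curve from $P$ to $Q$ has finite length $\Lambda$. Subdivide it into steps of distances $D_j\le\eta$, and glue optimal plans for the steps into a Markov chain. By Minkowski's inequality and (3), its endpoints satisfy
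$$\|U-V\|_{L^p}\le\Lambda,\qquad\varepsilon\iota(U,V)\le\sum_jD_j^p\le\eta^{p-1}\Lambda.$$
Let $\eta\to0$. Compactness and (F2) give a coupling with $\|U-V\|_{L^p}\le\Lambda$ and $\iota(U,V)=0$. Then $T(UV)=T(U)=0$, so $Q\in\mathcal P^{\mathcal F}$ and $W^{\mathcal F}(P,Q)\le\Lambda$.

Conversely, suppose $T(UV)=0$ and put $U^s=(1-s)U+sV$. Then $T(U^sU^t)=0$ for all $s,t$, so the laws of $U^s$ form a curve of length at most $\|U-V\|_{L^p}$. ∎

The remaining proofs use the setting of Section 5. Here $e_i$ is the $i$-th coordinate vector, and constants may depend on $n,p,\beta,L,\varepsilon,\gamma$.

**Lemma 4.** *Let $M\ge1$ and $0<h<1/2$. Let $f,f'$ be probability densities with values in $[1/4,M]$ such that*
$$|f(u+he_i)-f(u)|\le Mh^{p/2},\qquad f'(u)-f(u)=\phi(u-he_i)-\phi(u),$$
*where $\|\phi\|_\infty\le h^{p/2}/(32M)$. Then $D(f,f')^p\le C_M\,h^{p/2}\|\phi\|_2$.*

*Proof.* We hide the flow $\phi$ inside a symmetric exchange of mass that is nearly local. Assume $\|\phi\|_2>0$ and put $\theta=h^{-p/2}\|\phi\|_2\le1/(32M)$. From $u$, send mass to $u+he_i$ and to $u-he_i$ with respective densities
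$$r_+(u)=\theta f(u)+\phi_+(u),\qquad r_-(u)=\theta f(u-he_i)+\phi_-(u-he_i).$$
Leave the rest in place, which is possible since $r_++r_-\le1/8$. The net flow from $u$ to $u+he_i$ is $\phi(u)$, so the second marginal is $f'$. The transport cost is
$$h^p(2\theta+\|\phi\|_1)\le3h^{p/2}\|\phi\|_2.$$

Let $K$ move coordinate $i$ by $\pm h$ with probability $\theta$ each, and otherwise do nothing. This kernel is local. Started from $f$, its three moves have densities $\theta f$, $\theta f$ and $(1-2\theta)f$. Since $\|r_\pm-\theta f\|_2\le(M+1)\|\phi\|_2$, Lemma 1 and $\mathrm{KL}\le\chi^2$ give
$$\Delta(V|U)\le C_M\|\phi\|_2^2/\theta=C_Mh^{p/2}\|\phi\|_2.$$

For the reversed plan, the densities of the two jumps from $v$ are $r_-(v+he_i)$ and $r_+(v-he_i)$. Each differs from $\theta f'(v)$ by at most $(M+3)\|\phi\|_2$ in $L^2$. Hence the same bound holds for $\Delta(U|V)$. ∎

### Proof of Theorem 6

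**Proof of Upper Bound.** Choose a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $j\ge0$ and $0\le i\le n$, let $\mathsf A_{j,i}$ be the Fourier multiplier with symbol
$$\prod_{l\le i}\chi(\xi_l/2^j)\prod_{l>i}\chi(\xi_l/2^{j-1}),\qquad\xi\in\mathbb Z^n.$$
Then $\mathsf A_{j,n}=\mathsf A_{j+1,0}$, and $\mathsf A_{0,0}$ is the projection onto constants.

Put $h_j=2^{-j-2}$. The symbol of $\mathsf A_{j,i}-\mathsf A_{j,i-1}$ is supported where $1/8\le|\xi_ih_j|\le1/2$. We may therefore divide it by $e^{-2\pi\sqrt{-1}\,\xi_ih_j}-1$. This defines a real operator $\mathsf B_{j,i}$ with
$$(\mathsf A_{j,i}-\mathsf A_{j,i-1})w=(\mathsf B_{j,i}w)(\cdot-h_je_i)-\mathsf B_{j,i}w.$$
Its symbol is $m_i(\xi/2^j)$, for a fixed smooth, compactly supported $m_i$ that vanishes near the origin. So its kernel has $L^1$ norm at most $C$ and supremum at most $C2^{jn}$. The kernel on $\mathbb R^n$ has vanishing moments, so Taylor's theorem gives $\|\mathsf B_{j,i}f\|_\infty\le C2^{-j\beta}$ for the density $f$ of any $P\in\mathcal H_\beta$.

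Take $2^J\asymp N^{1/(2\beta+n)}$ and $\hat f=\mathsf A_{J,n}P^N$. Let $\hat P$ have density $\hat f$ if $\hat f\ge0$, and be uniform otherwise. Telescoping gives
$$\hat f-f=\sum_{j\ge0}\sum_{i=1}^n\big[\phi_{j,i}(\cdot-h_je_i)-\phi_{j,i}\big],\qquad\phi_{j,i}=\begin{cases}\mathsf B_{j,i}(P^N-P),&j\le J,\\-\mathsf B_{j,i}f,&j>J.\end{cases}\tag{8}$$

For $j\le J$, each value of $\phi_{j,i}$ is an average of $N$ independent centered variables, whose size and variance are at most $C2^{jn}$. Hence $\mathbb E\|\phi_{j,i}\|_2\le C\sqrt{2^{jn}/N}$. The Lipschitz constants of these functions are polynomial in $N$. Bernstein's concentration inequality on a grid of polynomial size therefore gives, with probability $1-o(1)$ uniformly in $P$,
$$\|\phi_{j,i}\|_\infty\le C\sqrt{2^{jn}\log N/N}\qquad\text{for all }j\le J\text{ and all }i.$$
On this event, since $\beta>p/2$,
$$\sum_{j\ge0}\sum_i2^{jp/2}\|\phi_{j,i}\|_\infty\le C\,2^{-J(\beta-p/2)}\sqrt{\log N}\to0.\tag{9}$$

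Each $\phi_{j,i}$ is a trigonometric polynomial of degree $O(2^j)$, so its Hölder seminorm of exponent $p/2$ is at most $C2^{jp/2}\|\phi_{j,i}\|_\infty$. Now add the terms of (8) to $f$ one at a time. By (9), for large $N$ every step satisfies Lemma 4 with a fixed $M$.

The partial sums are bounded above and below and converge uniformly to $\hat f$. Their total correlations thus converge, so they converge in $D$ by Theorem 3. The triangle inequality now gives, on the same event,
$$D(\hat P,P)\le C\sum_{j,i}\big(2^{-jp/2}\|\phi_{j,i}\|_2\big)^{1/p}.$$
By Jensen's inequality and $n>p$, the expectation of the right side is at most
$$C\sum_{j\le J}\big(2^{j(n-p)/2}N^{-1/2}\big)^{1/p}+C\sum_{j>J}2^{-j(\beta+p/2)/p}\le C\,2^{-J(\beta+p/2)/p}.$$
Markov's inequality completes the upper bound.

**Proof of Lower Bound.** Fix a nonzero $b\in C_c^\infty(0,1)$ with $\int b=0$ and $|b|\le1$. Put $m=\lceil N^{1/(2\beta+n)}\rceil$ and $t=\kappa m^{-\beta}$. For binary words $\omega$ indexed by $z\in\{0,\dots,m-1\}^n$, define
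$$f_\omega(u)=1+t\sum_z\omega_z\prod_ib(mu_i-z_i).$$
For small $\kappa$, the corresponding laws $P_\omega$ lie in $\mathcal H_\beta$. Their one-dimensional marginals are uniform. The divergence of $P_\omega^{\otimes N}$ from the uniform law is at most $Nt^2\le\kappa^2m^n$.

Restrict to a separated family of words from (F5). For small $\kappa$ and large $N$, no test identifies $\omega$ with probability $1-\gamma$ throughout this family. By the triangle inequality, $2\delta_N$ is then at least the smallest $D$-distance between two of its members. It remains to bound that distance from below.

Take two members and put $\psi=(f_{\omega'}-f_\omega)/t$ and $F(u,v)=\psi(v)-\psi(u)$. Then $|\psi|\le1$, $\psi$ is $Cm$-Lipschitz, and $\|\psi\|_2^2\ge c_0>0$. Since $p\le2$,
$$F^2\le C\min\{1,m^2c^2\}\le Cm^pc^p.$$

Let $\pi$ be optimal for $D=D(P_\omega,P_{\omega'})$, and let $\pi_\otimes=\bigotimes_i\mathrm{law}(U_i,V_i)$. With $K$ as in Lemma 1, put
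$$\Gamma=P_\omega\otimes K=f_\omega(u)\,\pi_\otimes.$$
The measures $\pi$, $\Gamma$ and $\pi_\otimes$ give the same law to each pair $(U_i,V_i)$. As $c^p$ is a sum over coordinates, $F^2$ has integral at most $Cm^pD^p$ under all three.

Both marginals of $\pi_\otimes$ are uniform, so $\int F\,d\pi_\otimes=0$. Since $|f_\omega-1|\le t$,
$$\Big|\int F\,d\Gamma\Big|\le t\int|F|\,d\pi_\otimes\le Ct\sqrt{m^pD^p}.$$
By Cauchy–Schwarz, (F4) and $\mathrm{KL}(\pi\|\Gamma)\le2D^p/\varepsilon$,
$$\Big|\int F\,d(\pi-\Gamma)\Big|\le\Big(2\,\mathrm{KL}(\pi\|\Gamma)\int F^2\,d(\pi+\Gamma)\Big)^{1/2}\le Cm^{p/2}D^p.$$
On the other hand, $\int F\,d\pi=t\|\psi\|_2^2\ge c_0t$. One of the last two bounds must therefore be at least $c_0t/2$. Since $\beta>p/2$,
$$D^p\gtrsim\min\{m^{-p},\,t\,m^{-p/2}\}\gtrsim m^{-\beta-p/2}\asymp N^{-\frac{\beta+p/2}{2\beta+n}}.\qquad∎$$
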